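# Almost Identical Costs Approximately Explain Every Smooth, Exponentially Stable Closed Loop in a Class of Nonlinear Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Differential Game (IDG) methods with generic basis functions recover cost functions only up to an approximation error. We determine what a uniformly small error can do to the feedback Nash equilibrium of a game in which all players share one cost. Our class of dynamics has at least two players and includes second-order systems with an input matrix of constant rank. The exact game has at most one equilibrium, the team optimum. Nevertheless, the smooth limits of equilibria under vanishing state cost errors are restricted only by one dissipation inequality. Consequently, the state trajectories of any smooth, globally stabilizing and locally exponentially stabilizing feedback are approximated by exact equilibria of games arbitrarily close to any prescribed common cost. If that cost is nondegenerate at the origin, the value functions can be chosen as polynomials on a ball, where they are the only nonnegative analytic solution of the coupled Hamilton-Jacobi-Bellman equations vanishing at the origin. Finally, under quadratic growth conditions and for bounded input matrices, we prove an error bound. It applies when the relative cost error and its product with the Lipschitz constant of the value gradients are small.

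## I. Introduction

Inverse optimal control asks which cost functions explain an observed control law [2]. An Inverse Differential Game (IDG) asks the same question for several players in a feedback Nash equilibrium (FNE). The identified costs are then used for prediction, by solving the identified game. In practice the costs are only approximated, so the usefulness of the procedure depends on whether accurate costs give accurate trajectories.

Karg, Varga and Hohmann [1] raised this question for nonlinear games, using uniform approximation in the sense of Stone and Weierstrass. They found that cost errors bias their estimate, and that their analysis gives no bound on the resulting FNE error. This leaves open whether a bound exists, and how wrong the equilibrium can be.

For linear-quadratic (LQ) games there are perturbation bounds near potential games [3], [4] and for identified costs [5]. For nonlinear games, a small residual in the Hamilton-Jacobi-Bellman (HJB) equations bounds the gain from unilateral deviations [6], but this is not a bound on trajectories. In one state dimension, LQ equilibria generically persist under nonlinear perturbations [7]. In higher dimensions the finite-horizon HJB system is generally not hyperbolic [8]. Large sets of equilibria are known for strategies with memory [9] and for nonlinear strategies in scalar games [10]. None of these results describes the smooth equilibria of nonlinear games close to a game with a unique equilibrium.

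We settle the question in the most favorable case, in which the true costs of all players agree. This is the situation in the example of [1], and the ideal situation in shared control. All players weight the controls alike, and only the state costs are perturbed. The first two results below need Assumption 1 on the dynamics.

1. We characterize the smooth limits of equilibria under vanishing cost errors (Theorem 1). They include every smooth, globally and locally exponentially stable closed loop (Theorem 2). Read as a statement on the inverse problem, such trajectories exclude no common cost once a tolerance is allowed.
2. For a nondegenerate cost, the effect persists on a ball with polynomial value functions, and the perturbed game then has no other analytic equilibrium (Theorem 3).
3. Under growth conditions, an error bound holds when the cost error is small relative to the regularity of the value functions (Theorem 4).

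In our equilibria, the players waste a prescribed amount of effort by pushing against each other on a fine scale. Absorbing a defect by fast oscillations is Nash's idea [11]. With two players the push must vanish where it changes sign, so we lengthen these interfaces on many scales, in the spirit of Whitney's example [12]. We also borrow the ideas of concentrating oscillations in time [13] and of pinning a motion by a wiggly energy [14]. No theorem from these works is used.

## II. Problem Formulation

Consider $N\ge2$ players and the dynamics

$$\dot x=f(x)+\sum_{j=1}^N G_j(x)u_j=f(x)+G(x)u,\qquad x\in\mathbb R^n,$$

where $f$ and $G$ are smooth ($C^\infty$) and $f(0)=0$. Player $i$ minimizes

$$\int_0^\infty Q_i(x)+|u|^2\,dt .$$

A *state cost* $Q_i$ is a continuous positive definite function. Control weights $R_{ij}=c_iR_j$ with $c_i>0$ and $R_j\succ0$ reduce to this form by rescaling costs and inputs. We fix a smooth state cost $Q$ and call the game with $Q_i=Q$ for all $i$ the *reference game*.

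For $P=(p_1,\dots,p_N)$, put $\mu_j=-\frac12G_j^\top p_j$ and $H_i(x,P)=Q+p_i\cdot(f+G\mu)+|\mu|^2$. The coupled HJB equations for the state costs $Q_i$ are

$$H_i(x,\nabla V)=Q-Q_i,\qquad i=1,\dots,N. \tag{1}$$

**Definition 1.** An *equilibrium* is a $C^1$ solution $V=(V_1,\dots,V_N)$ of (1) such that each $V_i$ vanishes at $0$ and is proper, i.e., tends to $+\infty$ as $|x|\to\infty$. Its strategies are $\mu_j=-\frac12G_j^\top\nabla V_j$.

These strategies form an FNE. Indeed, $\dot V_i=-Q_i-|\mu|^2$ in closed loop. Hence every closed-loop trajectory tends to $0$ and costs player $i$ exactly $V_i(x_0)$. If player $i$ alone deviates, then $\dot V_i+Q_i+|u|^2=|u_i-\mu_i|^2$. So no deviation that steers the state to $0$ is cheaper.

Let $Z=\{x\ne0: f(x)\in\operatorname{range}G(x)\}$ be the set of nonzero states at which the system can be held at rest.

**Assumption 1.** The matrix $G$ has constant rank, and $G_1$ and $G_2$ vanish nowhere. Near each of its points, $Z$ is contained in a smooth submanifold $\Sigma$ with $T_x\Sigma\cap\operatorname{range}G(x)=\{0\}$.

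The condition on $Z$ holds for every second-order system $\dot q=v$, $\dot v=a(q,v)+B(q,v)u$, with $\Sigma=\{v=0\}$. It holds for a linear system if $\operatorname{rank}[B,AB]=2\operatorname{rank}B$. It excludes fully actuated first-order systems.

For a feedback $\kappa$ of all players, write $f_\kappa=f+G\kappa$ and let $x^\kappa$ denote its trajectories. We call $\kappa$ *nonredundant* if $\kappa(x)\in\operatorname{range}G(x)^\top$ for all $x$. This is automatic if $G$ has independent columns. In general it can be achieved by an orthogonal projection, without changing $f_\kappa$.

**Definition 2.** Let $\bar V$ be smooth, positive definite and proper, and let $\kappa$ be smooth. The pair $(\bar V,\kappa)$ is *attainable* if there are smooth state costs $Q_i^k$, with smooth equilibria $V^k$ and closed-loop trajectories $x^k$, such that

$$Q_i^k\to Q,\qquad V_i^k\to\bar V,\qquad \sup_{t\ge0}|x^k(t;\cdot)-x^\kappa(t;\cdot)|\to0$$

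locally uniformly on $\mathbb R^n$, for all $i$.

**Problem 1.** Determine the attainable pairs.

**Problem 2.** Find conditions under which a small cost error implies a small equilibrium error.

## III. Limits of Equilibria Based on Hamilton-Jacobi-Bellman Equations

We first treat the reference game. We then construct equilibria for approximated costs and solve Problem 1. Finally, we pass to polynomial value functions.

### A. Known Cost Functions

Define $h(x,p)=Q+p\cdot f-\frac14|G^\top p|^2$ and $F(x,p)=f-\frac12GG^\top p$. The *slack* of a scalar function $S$ is $E_S=-h(x,\nabla S)$. Completing the square gives

$$Q+|u|^2+\nabla S\cdot(f+Gu)=-E_S+\big|u+\tfrac12G^\top\nabla S\big|^2. \tag{2}$$

If $p_j=p+\pi_j$ for all $j$, the same computation gives

$$H_i=h(x,p)+\pi_i\cdot F(x,p)+\sum_j\Big(\tfrac14|G_j^\top\pi_j|^2-\tfrac12\,G_j^\top\pi_i\cdot G_j^\top\pi_j\Big). \tag{3}$$

Taking $p=p_i$, we obtain

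$$H_i=h(x,p_i)+\tfrac14\sum_j|G_j^\top(p_j-p_i)|^2. \tag{4}$$

**Lemma 1.** The reference game has at most one equilibrium. If it exists, all $V_i$ equal one function $V^*$, and with $\mu^*=-\frac12G^\top\nabla V^*$ every trajectory tending to $0$ satisfies

$$\int_0^\infty Q+|u|^2\,dt=V^*(x_0)+\int_0^\infty|u-\mu^*(x)|^2\,dt. \tag{5}$$

*Proof:* All $V_i(x_0)$ equal the same integral along a closed-loop trajectory. Hence $E_{V^*}=0$ by (4), and integrating (2) gives (5). Thus $V^*$ is the minimal common cost, which is unique. ∎

In particular, suppose that all players receive the *same* approximation $\hat Q$ with $|\hat Q-Q|\le\varepsilon Q$. An equilibrium value of that game is again a minimal cost, so it lies between $(1-\varepsilon)V^*$ and $(1+\varepsilon)V^*$.

### B. Approximated Cost Functions

When the errors of the players differ, the sum in (4) can absorb an arbitrary positive slack. The construction rests on approximate periodic solutions of one complex equation.

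**Lemma 2.** For every $\delta>0$ there is a smooth function $W(a,t,y)$ from $[0,1]\times\mathbb R^2$ to $\mathbb C$, with period $2\pi$ in $t$ and period $2$ in $y$, such that $W(0,\cdot,\cdot)=0$ and

$$|W_t-W_y^2-a^2|\le\delta .$$

*Proof:* Write $\mathcal R(W)=W_t-W_y^2-a^2$. The function $W_0=\mathrm i a|y|$ satisfies $\mathcal R(W_0)=0$ for $y\neq0$. We remove its kink in $m\ge32$ steps. All constants in $O(\cdot)$ below are absolute. Put

$$b=a\sqrt{8/m}\le\tfrac12,\qquad c_k=a\sqrt{1-k/m},\qquad\lambda_k=8^k,$$

$$\beta_k(t)=\frac b{\lambda_k}\sin\lambda_kt,\qquad\gamma_k=\sum_{j=1}^k\beta_j,\qquad z_k=y-\gamma_k(t).$$

Then $c_{k-1}^2-c_k^2=b^2/8$, $\;0\le c_{k-1}-c_k\le b$ and $|\gamma_k''|\le2b\lambda_k$.

*Step 1: Model solutions.* The mean of $\gamma_k'^2/4$ is $kb^2/8=a^2-c_k^2$. So there are periodic functions $v_k(t)$ with $v_0=0$ and $v_k'=a^2-c_k^2-\gamma_k'^2/4$. We fix their additive constants so that

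$$g_k=v_k-v_{k-1}+\tfrac12\gamma_{k-1}'\beta_k$$

has mean zero. Differentiation gives

$$g_k'=-\tfrac18b^2\cos2\lambda_kt+\tfrac12\gamma_{k-1}''\beta_k .$$

All frequencies of this trigonometric polynomial are at least $\lambda_k/2$, and its coefficients have absolute sum $O(b^2)$. Hence $|g_k'|+\lambda_k|g_k|=O(b^2)$.

For $0\le k\le m$, set

$$W_k=v_k-\tfrac12\gamma_k'z_k+\mathrm i\,c_k|z_k| .$$

Where $z_k\ne0$, direct differentiation yields

$$\partial_yW_k=-\tfrac12\gamma_k'+\mathrm i\,c_k\operatorname{sign}z_k,\qquad\mathcal R(W_k)=-\tfrac12\gamma_k''z_k. \tag{6}$$

Since $c_m=0$, the function $W_m$ is smooth and satisfies (6) everywhere.

*Step 2: Gluing.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put

$$\chi_k=\chi(\lambda_kz_{k-1}),\qquad d_k=W_k-W_{k-1},\qquad W=W_0+\sum_{k=1}^m\chi_kd_k .$$

On the support of $\chi_{k+1}$ we have $\lambda_k|z_{k-1}|\le\frac14+b<1$. So the cutoffs are nested, and the zones $T_k=\{1\le\lambda_k|z_{k-1}|\le2\}$ are disjoint.

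Outside these zones, $W$ coincides locally with some $W_k$, where $z_k\ne0$ if $k<m$, and $\lambda_k|z_k|\le3$ if $k>0$. There $W$ is smooth and $\mathcal R(W)=O(b)$ by (6).

Near $T_k$ we have $W=W_{k-1}+\varphi$ with $\varphi=\chi_kd_k$. Here $z_k$ and $z_{k-1}$ have the same nonzero sign $\varsigma$. Hence $W$ is smooth, and

$$d_k=g_k-\tfrac12\beta_k'z_k+\mathrm i\varsigma\big((c_k-c_{k-1})z_{k-1}-c_k\beta_k\big).$$

The operator $\mathcal D=\partial_t+\gamma_{k-1}'\partial_y$ annihilates $z_{k-1}$ and $\chi_k$, and $\mathcal Dz_k=-\beta_k'$. It follows that $\lambda_k|d_k|+|\partial_yd_k|+|\mathcal Dd_k|=O(b)$ on $T_k$, so $|\varphi_y|+|\mathcal D\varphi|=O(b)$. By (6),

$$\mathcal R(W)=\mathcal R(W_{k-1})+\mathcal D\varphi-2\mathrm i\varsigma c_{k-1}\varphi_y-\varphi_y^2=O(b).$$

*Step 3: Periodic extension.* We have $W=\mathrm i a|y|$ for $|y|\ge\frac14$. Keep $W$ on $|y|\le\frac12$, use $\mathrm i a+\overline{W(a,t,y-1)}$ on $\frac12\le y\le\frac32$, and extend with period $2$. The pieces agree near the junctions, and $|\mathcal R|$ is invariant under conjugation. Everything vanishes for $a=0$. Taking $m$ large completes the proof. ∎

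The next lemma transfers this solution to the game, away from $Z$.

**Lemma 3.** Let Assumption 1 hold, let $S$ be smooth, and let $e\ge0$ be continuous with compact support in an open set $O$ disjoint from $Z\cup\{0\}$. For all $\delta,\eta>0$ there are $V_i$ with $V_i-S\in C_c^\infty(O)$, $|V_i-S|\le\eta$ and

$$|H_i(x,\nabla V)+E_S-e|\le\delta\quad\text{on }\mathbb R^n .$$

*Proof:* By uniform approximation we may assume that $e$ is smooth and not identically zero. Put $M=3^{2^n}\max e$ and $F=F(x,\nabla S(x))$.

*Step 1: Frozen coefficients.* Fix $x\in\operatorname{supp}e$. Since $x\notin Z$, there is a vector $\nu$ with $G^\top\nu=0$ and $F\cdot\nu=f\cdot\nu=M$. Choose $\xi$ such that the numbers $s_j=|G_j^\top\xi|^2$ satisfy $\sum_js_j=4M$ and $s_1,s_2\ge c>0$. By compactness, $c$ can be taken independent of $x$. Subtracting a multiple of $\nu$ from $\xi$, we also get $F\cdot\xi=0$.

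Choose $r\in\mathbb R^N$ with $r_j=0$ for $j>2$ and

$$\sum_js_jr_j=0,\qquad\sum_js_jr_j^2=4M .$$

Then $r_j^2\le4M/c$. For $W$ from Lemma 2, put $w_i=\operatorname{Re}W+r_i\operatorname{Im}W$. Inserting $p=\nabla S$ and $\pi_i=(\partial_tw_i)\nu+(\partial_yw_i)\xi$ in (3) gives, at the point $x$,

$$H_i+E_S=M\operatorname{Re}(W_t-W_y^2)+Mr_i\operatorname{Im}(W_t-W_y^2). \tag{7}$$

Fix one $W$ for which the right side is always within $\delta/4$ of $Ma^2$.

Let $\theta\in(0,1)$. Cover $\operatorname{supp}e$ by slightly enlarged open cubes $O_1,\dots,O_m\subset O$ of a fine grid, so that each point lies in at most $2^n$ of them. If the grid is fine enough, each $O_k$ has data $(\nu_k,\xi_k,r^k)$ as above for which

$$F\cdot\nu_k,\quad F\cdot\xi_k,\quad G^\top\nu_k,\quad G^\top\xi_k \tag{8}$$

stay within $\theta$ of their frozen values on $O_k$. Write $e=\sum_ke_k$ with $0\le e_k\in C_c^\infty(O_k)$.

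*Step 2: Separating the supports.* Take smooth $1$-periodic functions $\rho,\tilde\rho$ with values in $[0,3]$, mean $1$ and disjoint supports. Take $\zeta_k\in C_c^\infty(O_k;[0,1])$ equal to $1$ on $\operatorname{supp}e_k$. For $k=1,\dots,m$ in turn, choose a large $\lambda_k$, put $t=\lambda_k\nu_k\cdot x$, and replace

$$e_k\ \text{ by }\ e_k\rho(t),\qquad e_j\ \text{ by }\ e_j\big(1-\zeta_k+\zeta_k\tilde\rho(t)\big)\quad(j>k).$$

At the end, the sets $\{e_k>0\}$ are pairwise disjoint. Step $k$ multiplies $\sum_je_j$ by at most $3$ and acts only in $O_k$. So this sum never exceeds $M$.

Step $k$ changes the sum by $B_k(x,\lambda_k\nu_k\cdot x)$. The function $B_k(x,t)$ is smooth, does not depend on $\lambda_k$, has mean zero in $t$, and satisfies $|B_k|\le M$. Therefore

$$\sigma_k(x)=-\frac1{M\lambda_k}\int_0^{\lambda_k\nu_k\cdot x}B_k(x,t)\,dt$$

belongs to $C_c^\infty(O_k)$. Both $\sigma_k$ and $\nabla\sigma_k+B_k\nu_k/M$ tend to zero uniformly as $\lambda_k\to\infty$. The final functions $e_k$ satisfy $\sum_ke_k=e+\sum_kB_k$.

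*Step 3: Inserting the oscillations.* Choose $a_l\in C_c^\infty(\{e_l>0\};[0,1])$ with $|Ma_l^2-e_l|\le\delta/4$. With $w_i^l=\operatorname{Re}W+r_i^l\operatorname{Im}W$ and a large $\lambda$, define

$$V_i=S+\sum_k\sigma_k+\frac1\lambda\sum_lw_i^l\big(a_l(x),\lambda\nu_l\cdot x,\lambda\xi_l\cdot x\big).$$

The $l$-th term vanishes outside $\operatorname{supp}a_l$, so at most one $l$ is active at any point. There,

$$\nabla V_i-\nabla S=-\sum_k\frac{B_k}M\nu_k+(\partial_tw_i^l)\nu_l+(\partial_yw_i^l)\xi_l+\text{remainder}.$$

First omit the remainder and insert this expression in (3). The vectors $\nu_k,\xi_l$ enter only through the quantities (8). With their frozen values, (7) shows that $H_i+E_S$ is within $\delta/4$ of $-\sum_kB_k+M\sum_la_l^2$, and hence within $\delta/2$ of $e$.

Using the actual values in (8) adds an error of at most $C\theta$, where $C$ depends only on $n,N,M,c$ and $W$. Choose $\theta$ with $C\theta\le\delta/4$, which fixes the cover. Then choose $\lambda_1,\dots,\lambda_m,\lambda$ successively so large that the remainder contributes at most $\delta/4$ and $|V_i-S|\le\eta$. ∎

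We now remove the restriction concerning $Z$.

**Lemma 4.** Let Assumption 1 hold, let $S$ be smooth, and let $K$ be a compact subset of an open set $O\not\ni0$. For all $\delta,\eta>0$ there are $V_i$ with $V_i-S\in C_c^\infty(O)$ and $|V_i-S|\le\eta$ such that the functions $Q_i$ defined by (1) satisfy

$$\min(E_S,0)-\delta\le Q_i-Q\le E_S+\delta\ \text{ on }\mathbb R^n,\qquad Q_i-Q\le\delta\ \text{ on }K.$$

*Proof:* Take $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ on $K$. Since $G$ has constant rank, $Z_0=Z\cap\operatorname{supp}\chi$ is compact. We first construct $S'$ with $S'-S\in C_c^\infty(O)$, $|S'-S|\le\eta/2$ and

$$\min(E_S,0)-\tfrac\delta3\le E_{S'}\le E_S+\tfrac\delta3,\qquad E_{S'}\le\tfrac\delta3\ \text{ on }Z_0. \tag{9}$$

For $x\ne0$, the function $\alpha\mapsto h(x,\alpha\nabla S)$ is concave and positive at $\alpha=0$. Let $\alpha(x)$ be its zero in $(0,1)$ if $E_S(x)>0$, and put $\alpha(x)=1$ otherwise. This defines a continuous function. For $\alpha\in[\alpha(x),1]$, the number $-h(x,\alpha\nabla S)$ lies in $[\min(E_S,0),E_S]$. It is nonpositive at $\alpha=\alpha(x)$.

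At $z\in Z_0$, Assumption 1 gives $(T_z\Sigma)^\perp+\ker G(z)^\top=\mathbb R^n$. So there is a smooth function $\psi_z$ near $z$ that vanishes on $\Sigma$ and satisfies $G^\top\nabla\psi_z=(1-\alpha)G^\top\nabla S$ at $z$. A fine partition of unity gives $\psi\in C_c^\infty(O)$ that vanishes on $Z$ and satisfies, with arbitrarily small uniform error,

$$G^\top\nabla\psi\approx\chi_0(1-\alpha)G^\top\nabla S\quad\text{on }Z.$$

Here $\chi_0$ is the sum of the partition functions, so $0\le\chi_0\le1$ and $\chi_0=1$ on $Z_0$.

On $Z$, the value $h(x,p)$ depends on $p$ only through $G^\top p$. Hence the two-sided bound in (9) holds strictly for $-h(x,\nabla S-\theta\nabla\psi)$, for all $\theta\in[0,1]$ and all $x$ in a compact neighborhood $U$ of $Z\cap\operatorname{supp}\psi$. For $\theta=1$, the bound on $Z_0$ holds as well.

Take a smooth cutoff $\zeta$ with values in $[0,1]$, supported in $U$ and equal to $1$ on $Z\cap\operatorname{supp}\psi$. Put

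$$S'=S-\tau\zeta\tanh(\psi/\tau).$$

Then $\nabla S'=\nabla S-\theta(x)\nabla\psi+O(\tau)$ with $\theta(x)\in[0,1]$, and $\nabla S'=\nabla S-\nabla\psi$ on $Z$. For small $\tau>0$ this proves (9).

The function $e=\chi\max(E_{S'}-\frac23\delta,0)$ has compact support in $O\setminus Z$. Apply Lemma 3 to $S'$ and $e$ with tolerances $\delta/3$ and $\eta/2$. Then $Q_i-Q$ is within $\delta/3$ of $E_{S'}-e$. The latter lies between $\min(E_{S'},0)$ and $E_{S'}$, and is at most $\frac23\delta$ on $K$. ∎

Lemma 4 controls only the value functions. However, $\eta$ can be chosen independently of $\delta$, and this suffices to control the trajectories.

**Theorem 1.** Let Assumption 1 hold, let $\bar V$ be smooth, positive definite and proper, and let $\kappa$ be smooth. If

$$\nabla\bar V\cdot f_\kappa+Q+|\kappa|^2\le0\quad\text{on }\mathbb R^n, \tag{10}$$

then $(\bar V,\kappa)$ is attainable. If $\kappa$ is nonredundant, (10) is also necessary.

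*Proof:* Assume (10). Then $\kappa(0)=0$, and $\bar V$ is a strict Lyapunov function for $f_\kappa$. Every nonzero orbit crosses $\{\bar V=1\}$ exactly once, and transversally. Let $\omega(x)=(\omega_1,\dots,\omega_n)$ be the crossing point of the orbit through $x$. The map $\omega$ is smooth on $\mathbb R^n\setminus\{0\}$, and $\ker D\omega$ is spanned by $f_\kappa$. Also $E_{\bar V}\ge0$ by (2), and $E_{\bar V}(0)=0$.

*Step 1: Construction.* Fix $k\ge2$ and put $X_k=\{1/k\le\bar V\le k\}$. Take $\zeta\in C_c^\infty(\mathbb R^n\setminus\{0\};[0,1])$ equal to $1$ on $X_k$. Choose a shell $K=\{r\le|x|\le R\}$, $r>0$, containing $\operatorname{supp}\zeta$, such that $E_{\bar V}\le1/k$ for $|x|\le r$. Put

$$O=\{r/2<|x|<2R\},\qquad\delta=\min\big(1/k,\ \tfrac13\inf\nolimits_OQ\big).$$

Starting from $S_0=\bar V$ and $\alpha_0=1/k$, define for $l=1,\dots,n$

$$A_l=k\big(2+\max_{X_k}|E_{S_{l-1}}|\big),\qquad\alpha_l=A_l/\lambda_l,\qquad S_l=S_{l-1}+\alpha_l\zeta\cos(\lambda_l\omega_l).$$

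Here $\lambda_l\ge k$ is so large that $\alpha_l\le\alpha_{l-1}/10$ and $\alpha_l|\nabla\zeta\cdot f_\kappa|\le\delta/n$.

Since $\nabla\omega_l\cdot f_\kappa=0$, we have $\nabla S_n\cdot f_\kappa\le\nabla\bar V\cdot f_\kappa+\delta$. Thus $E_{S_n}\ge-\delta$ by (2) and (10). Apply Lemma 4 to $S_n$ with $\eta=\alpha_n/10$, and call the resulting functions $V_i^k$ and $Q_i^k$.

On $O$ we have $Q_i^k\ge Q-2\delta>0$. Outside $O$ we have $V_i^k=\bar V$ and $Q_i^k=Q+E_{\bar V}$. So the $Q_i^k$ are smooth state costs and $V^k$ is a smooth equilibrium. Moreover,

$$|V_i^k-\bar V|\le1/k\ \text{ on }\mathbb R^n,\qquad|Q_i^k-Q|\le2/k\ \text{ on }\{|x|\le R\}\supset\{\bar V\le k\}.$$

*Step 2: Pinning.* Consider a closed-loop trajectory of $V^k$ during a time interval of length $T$ in which it stays in $X_k$. By (2),

$$\frac d{dt}(V_1^k-S_{l-1})\le E_{S_{l-1}}+Q-Q_1^k\le A_l/k .$$

On $X_k$, the function $V_1^k-S_{l-1}$ differs from $\alpha_l\cos(\lambda_l\omega_l)$ by at most $\alpha_l/9$. Whenever $\lambda_l\omega_l$ changes by $4\pi$, it passes through a minimum of the cosine and later through a maximum. In between, $V_1^k-S_{l-1}$ increases by at least $\alpha_l$. This takes time at least $k\alpha_l/A_l=k/\lambda_l$. The change of $\omega_l$ over the interval is therefore at most

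$$\frac{4\pi}{\lambda_l}\Big(1+\frac{T\lambda_l}k\Big)\le\frac{4\pi(1+T)}k. \tag{11}$$

*Step 3: Passage to the limit.* Take any subsequence of indices $k$, and closed-loop trajectories $x^k$ with controls $u^k$ and $x^k(0)\to x_0$. Since $V_1^k$ decreases,

$$\bar V(x^k(t))\le\bar V(x^k(s))+2/k\qquad(t\ge s). \tag{12}$$

So the $x^k$ are bounded, and $\int_0^\infty|u^k|^2dt\le V_1^k(x^k(0))$ is bounded too. Along a further subsequence, $x^k\to x$ locally uniformly in time and $u^k\to u$ weakly in $L^2$. Then $\dot x=f+Gu$, and lower semicontinuity gives

$$\bar V(x(s))-\bar V(x(t))\ge\int_s^tQ(x)+|u|^2\,d\tau\qquad(t\ge s). \tag{13}$$

If $x_0=0$, then $x\equiv0$. Otherwise, consider a compact time interval on which $x\ne0$. By (11), $\omega(x(t))$ is constant there, so $\dot x=c(t)f_\kappa(x)$ almost everywhere for some scalar $c(t)$.

At almost every time with $x(t)\in Z$, the vector $\dot x$ is tangent to $\Sigma$ and lies in $\operatorname{range}G$. It is then zero by Assumption 1, whereas (13) gives $\frac d{dt}\bar V(x)\le-Q(x)<0$. Thus $x(t)\notin Z$ almost everywhere. Outside $Z$, the identity $(c-1)f_\kappa=G(u-\kappa)$ forces $c=1$.

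Nonzero trajectories of $f_\kappa$ never reach $0$, so $x=x^\kappa(\cdot\,;x_0)$. By (12), the convergence is uniform on $[0,\infty)$. The subsequence and the initial states were arbitrary, and $x^\kappa$ depends continuously on $x_0$ in the supremum norm. Hence the convergence is locally uniform in the initial state.

*Step 4: Necessity.* For any attainable pair, the same weak limit argument gives (13) with $x=x^\kappa$ and $Gu=G\kappa$. If $\kappa$ is nonredundant, then

$$|u|^2=|\kappa|^2+|u-\kappa|^2. \tag{14}$$

Set $s=0$ in (13), divide by $t$ and let $t\to0$. This gives (10). ∎

For the inverse problem, Theorem 1 has the following consequence. The feedback $\kappa$ that generates the data need not be related to $Q$ in any way.

**Theorem 2.** Let Assumption 1 hold. Let $\kappa$ be smooth with $\kappa(0)=0$, and let $f_\kappa$ be globally asymptotically stable with a Hurwitz linearization at $0$. Let $X$ be compact and $\varepsilon>0$.

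Then there are an open ball $B\supset X$ centered at $0$, smooth state costs with $|Q_i-Q|\le\varepsilon$ on $B$, and a smooth equilibrium whose trajectories $\hat x$ from $X$ stay in $B$ and satisfy

$$\sup_{t\ge0}|\hat x(t)-x^\kappa(t)|\le\varepsilon .$$

If $\kappa$ is nonredundant, the equilibrium controls can be made to satisfy also $\int_0^\infty|\hat u-\kappa(x^\kappa)|^2dt\le\varepsilon$.

*Proof:* Take a smooth $\zeta\ge0$ that vanishes on all forward orbits of $f_\kappa$ from $X$ and equals $1$ for $|x|\ge R$, with $R$ large. Define

$$\bar V(x_0)=\int_0^\infty\Big(Q+|\kappa|^2+\zeta\,\big(|x|^2+|f_\kappa|^2\big)\Big)\Big|_{x=x^\kappa(t;x_0)}dt .$$

The flow and all its derivatives in $x_0$ decay exponentially, locally uniformly in $x_0$. So $\bar V$ is smooth. It is positive definite and satisfies (10). It is proper, because $|x|^2+|f_\kappa|^2\ge-\frac d{dt}|x|^2$ gives $\bar V\ge|x_0|^2-R^2$.

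Choose $B\supset X$ with $\min_{\partial B}\bar V>\max_X\bar V+3$. The equilibria of Theorem 1 with large $k$, together with (12), give the first claim.

For the controls, take sequences as in Step 3 with initial states in $X$. Since $\zeta=0$ along $x^\kappa$, Fatou's lemma gives

$$\limsup_k\int_0^\infty|u^k|^2dt\le\bar V(x_0)-\int_0^\infty Q(x^\kappa)\,dt=\int_0^\infty|\kappa(x^\kappa)|^2dt .$$

By (14) and lower semicontinuity, the weak limit is $u=\kappa(x^\kappa)$ and the norms converge. The convergence is therefore strong. It is uniform on $X$ by the same subsequence argument. ∎

### C. Polynomial Value Function Structures

One might hope to avoid these equilibria by using polynomial basis functions, or by selecting an analytic equilibrium. Neither helps.

**Theorem 3.** In Theorem 2, assume also that the Hessian of $Q$ at $0$ is positive definite. Then the conclusions hold with polynomials $V_i$ that solve (1) on $B$, where $V_i$ and $Q_i$ are positive definite on $B$. They define an FNE for initial states in $X$ and deviations that stay in $B$ and tend to $0$.

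Moreover, $V$ is the only real-analytic solution of (1) on $B$ with nonnegative components that vanish at $0$. If $f$ and $G$ are polynomial, so are the $Q_i$.

*Proof:* Start from the equilibrium constructed in Theorem 2 with tolerance $\varepsilon/2$. Near $0$, all its value functions equal $\bar V$, and all its state costs equal $Q+E_{\bar V}\ge Q$. The costs therefore share a quadratic part $x^\top Cx$ with $C\succ0$.

Consider any smooth nonnegative solution of (1) that vanishes at $0$, for costs with this quadratic part. Let $x^\top P_ix$ be its quadratic parts, $\Lambda x$ its linearized feedback and $A$ its linearized closed-loop matrix. The terms of degree two in (1) give

$$A^\top P_i+P_iA=-C-\Lambda^\top\Lambda\prec0,\qquad P_i\succeq0 .$$

Hence $A$ is Hurwitz and all $P_i$ equal one matrix $P\succ0$. By (4), $P$ is the stabilizing solution of the algebraic Riccati equation with data $Df(0)$, $G(0)$ and $C$. It is therefore the same for all such solutions.

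In particular, our value functions and costs are bounded below by $c|x|^2$ on $\bar B$ for some $c>0$. Approximate the value functions within $\tau$ in $C^2(\bar B)$ by polynomials $V_i$ with the same Taylor terms up to degree two at $0$. Define $Q_i$ by (1), that is, $Q_i=-\nabla V_i\cdot(f+G\mu)-|\mu|^2$.

The value functions and costs change by $O(\tau)|x|^2$, and $C$ does not change. For small $\tau$ they remain positive definite on $B$. Trajectories from $X$ then stay in $B$ and decay exponentially, uniformly in $\tau$. Continuous dependence on finite time intervals gives the estimates of Theorem 2.

Let $V'$ be another analytic solution as in the statement. It has the same quadratic parts as $V$. If $V'\ne V$, let $(w_1,\dots,w_N)\neq0$ be the lowest homogeneous part of $V'-V$, of degree $d\ge3$. The differences $\nabla(V_j-V_i)$ are $O(|x|^2)$, so the sum in (4) changes only by $O(|x|^{d+1})$ when $V$ is replaced by $V'$. The terms of degree $d$ therefore give $\nabla w_i\cdot Ax=0$. Since $A$ is Hurwitz, all $w_i$ vanish, a contradiction. ∎

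**Remark 1.** Theorems 1–3 concern uniform cost errors and may perturb the costs of all players. We do not claim that derivatives of the errors are small, that the strategies remain uniformly bounded, or that a particular IDG algorithm returns these costs. Uniqueness for the perturbed game is proved only in the analytic class.

## IV. Error Bounds Based on Hamilton-Jacobi-Bellman Equations

We turn to Problem 2. Even a small *relative* error, confined to a small set, can cause an arbitrarily large loss.

**Lemma 5.** Let Assumption 1 hold, and let the reference game have a smooth equilibrium $V^*$. Let $\varepsilon\in(0,1)$ and $M>0$, and let $U$ be a neighborhood of $0$. There are smooth state costs with $|Q_i-Q|\le\varepsilon Q$ on $\mathbb R^n$ and $Q_i=Q$ outside $U$ that have a smooth equilibrium with $V_i=V^*+M$ outside $U$.

*Proof:* Choose $c>0$ with $\{V^*\le4c\}\subset U$. Take a smooth $\vartheta$ with $\vartheta'\ge1$, $\vartheta(s)=s$ for $s\le2c$, and $\vartheta(s)=s+M$ for $s\ge3c$. For $S=\vartheta(V^*)$, the identity $E_{V^*}=0$ gives

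$$E_S=(\vartheta'-1)\big(Q+\tfrac14\vartheta'|G^\top\nabla V^*|^2\big)\ge0 .$$

This slack is supported in $K=\{2c\le V^*\le3c\}$. Apply Lemma 4 with $O=\{c<V^*<4c\}$ and $\delta=\varepsilon\inf_OQ$. ∎

A bound must therefore involve more than the cost error. The next result does not need Assumption 1.

**Theorem 4.** Let the reference game have an equilibrium $V^*$. Suppose that on $\mathbb R^n$, for positive constants $q,v,g$,

$$Q\ge q|x|^2,\qquad V^*\le v|x|^2,\qquad\sum_j\|G_j\|^2\le g .$$

Let $V$ be an equilibrium for state costs with $|Q_i-Q|\le\varepsilon Q$, and let every $\nabla V_i$ be $L$-Lipschitz. Put $\theta=4gv\,\varepsilon L/q$. If $\varepsilon\le\frac14$ and $\theta\le\frac14$, then its trajectories and controls satisfy

$$\int_0^\infty|\hat u-\mu^*(\hat x)|^2dt\le(3\varepsilon+4\theta)\,V^*(x_0).$$

*Proof:* Let $J(x_0)=\int_0^\infty Q(\hat x)+|\hat u|^2\,dt$. Then $(1-\varepsilon)J\le V_i\le(1+\varepsilon)J$. Since $V_i\le\frac12L|x|^2$, the number $M=\sup_{x\ne0}J(x)/|x|^2$ is at most $L$.

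Each difference $D=V_j-V_1$ satisfies $|D|\le2\varepsilon M|x|^2$ and has a $2L$-Lipschitz gradient. A central difference with step $\rho>0$ gives

$$|\nabla D(x)|\le2\varepsilon M|x|^2/\rho+(L+2\varepsilon M)\rho .$$

Minimizing over $\rho$ yields $|\nabla D|^2\le16\varepsilon ML|x|^2$. By (1) and (4),

$$E_{V_1}\le\varepsilon Q+4g\varepsilon ML|x|^2\le(\varepsilon+\theta M/v)\,Q .$$

Integrating (2) with $S=V_1$ along a trajectory of $\mu^*$ now gives

$$(1-\varepsilon)J\le V_1\le(1+\varepsilon+\theta M/v)V^* .$$

It follows that $(1-\varepsilon)M\le(1+\varepsilon)v+\theta M$, so $M\le\frac52v$. Therefore $J-V^*\le\frac43(2\varepsilon+\frac52\theta)V^*$, and (5) completes the proof. ∎

**Remark 2.** The condition that $\varepsilon L$ be small cannot be replaced by its boundedness. Take $N=3$, $n=2$, $f=0$, $G_j=I$ and $Q=3|x|^2$, so that $V^*=|x|^2$. In polar coordinates, let $A\in C_c^\infty((0,\infty))$ be nonzero and put

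$$V_j=S(r)+\frac{A(r)}k\cos\Big(k\varphi+\frac{2\pi j}3\Big),\qquad S'=\sqrt{4r^2+\frac{A^2}{2r^2}},\quad S(0)=0 .$$

By (3), $H_j$ is $O(1/k)$ and is supported in a fixed annulus. Hence $\varepsilon=O(1/k)$ and $L=O(k)$, while $V_j\to S\ne V^*$.

## V. Example

The two-player example of [1] has $G_j=(0,\gamma_j)^\top$ with $\gamma_1=\cos(2x_1)+2$ and $\gamma_2=\sin(4x_1^2)+2$. With $\Gamma=\gamma_1^2+\gamma_2^2$, its drift is

$$f_1=-2x_1+x_2,\qquad f_2=-x_2-\tfrac12x_1+\tfrac14\Gamma x_2 .$$

After rescaling, both players have the state cost $Q=|x|^2$, and $V^*=\frac14x_1^2+\frac12x_2^2$. By Lemma 1 this is the only equilibrium. Its linearized closed loop has the real poles $-\frac94$ and $-4$.

The set $Z$ lies in the line $x_2=2x_1$, which is transversal to the input direction. So Assumption 1 holds. The nonredundant feedback

$$\kappa_j=-\gamma_j\,(f_2+c_1x_1+c_2x_2)/\Gamma$$

gives a linear closed loop with characteristic polynomial $(s+2)(s+c_2)+c_1$. Any stable pair of poles can be assigned, for instance $-0.01\pm10\,\mathrm i$.

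By Theorem 3, for every compact set of initial states there are costs arbitrarily close to $|x|^2$ on a surrounding ball whose only analytic equilibrium there follows this almost undamped oscillation. Both the states and the controls are reproduced to any prescribed accuracy. Theorem 4 applies with $q=1$, $v=\frac12$ and $g=18$. For relative cost errors with $\varepsilon\le\frac14$ and $\varepsilon L\le\frac1{144}$, it bounds the excess cost by $(3\varepsilon+144\,\varepsilon L)V^*$.

## VI. Conclusion

Under Assumption 1, uniformly accurate costs do not give accurate equilibria, even when the true game is fully cooperative and has a unique equilibrium. The only restriction on smooth limit behavior is that the limiting value function must cover its running cost. An IDG method with generic basis functions therefore needs more than a small uniform cost error to certify its predictions. Near a cooperative game, Theorem 4 shows that control of the curvature of the computed value functions is enough.

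Three questions remain open: the limit set for fully actuated systems, the effect of cost errors that are small in $C^1$, and the sharp dependence on $L$ for two players.
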